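# Exact minimax risk in sparse reduced rank multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p\times q$ coefficient matrix with rank at most $r$, at most $s$ nonzero rows and at most $k$ nonzero columns has $r(s+k-r)$ free parameters once its rows and columns have been located. Existing risk bounds add a charge for locating them. We show that this charge can be exactly zero in finite samples. Suppose that the errors are independent Gaussian with known variance $\sigma^2$, that the bounds $r,s,k$ are given with $\max(s,k)\ge2r$, and that the smallest $2s$-sparse eigenvalue of the normalized design is bounded below. If $r\ge K\log(pq)$, where $K$ depends only on that bound, then the minimax prediction risk equals $\sigma^2r(s+k-r)$. Both $p$ and $q$ may far exceed the sample size. The value is attained by an explicit, though computationally expensive, average of shrinkage estimators. When $p\ge2s$, $q\ge2k$ and $r<\min(s,k)$, the order $\log(pq)$ of the threshold is sharp. We also show that exact minimaxity is incompatible with adaptation to $s$ or $k$.

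**Keywords:** Exponential weights; Low rank; Minimax risk; Response selection; Sparsity; Stein shrinkage

## 1. Introduction

Genomic and imaging studies often relate thousands of responses to thousands of predictors, in the belief that only some of each are involved and that they interact through a limited number of pathways. The relevant variables must then be found, and their effects estimated, from the same data. This paper asks how much accuracy is lost in finding them.

We work with the model
$$Y=XC+E,\tag{1}$$
where $Y\in\mathbb R^{n\times q}$, the design $X\in\mathbb R^{n\times p}$ is fixed, and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The variance is known, and we take $\sigma=1$. Goh, Dey and Chen [14] proposed a Bayesian method that imposes three structures on $C$ together.

**A1.** The rank of $C$ is at most $r$.

**A2.** At most $s$ rows of $C$ are nonzero (predictor selection).

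**A3.** At most $k$ columns of $C$ are nonzero (response selection).

Here $1\le r\le\min(s,k)$, $s\le p$ and $k\le q$. Let $\mathcal C(r,s,k)$ be the class defined by A1–A3, write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put
$$R^*=\inf_{\hat C}\sup_{C\in\mathcal C(r,s,k)}\mathbb E\|X\hat C-XC\|^2,\qquad d=r(s+k-r).$$
The information criterion of [14] measures the size of the model by $d$ alone. This count ignores the $\binom ps\binom qk$ possible positions of the nonzero block.

Risk bounds in the literature do not ignore them. Chen and Huang [5], Bunea et al. [3] and She [18] treat A1 and A2. Yang et al. [20] and Ma et al. [16] treat all three assumptions, for which the benchmark is
$$r(s+k)+s\log(ep/s)+k\log(eq/k).$$
The minimax results in this line hold up to constant or logarithmic factors. Sharper information is available for one structure at a time. For a known block, Donoho and Gavish [8] prove the lower bound $d-r$, and asymptotically optimal singular value shrinkers are known at fixed rank [12, 17]. For block sparsity in a sequence model, Donoho et al. [9] show that blockwise James–Stein shrinkage approaches the oracle risk per coordinate as the block length grows. That limit is the closest precedent we know for the phenomenon studied here.

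Our main result is the finite-sample identity
$$R^*=r(s+k-r),$$
under the following conditions.

**I.** The columns $x_i$ of $X$ have unit length, and $\|Xv\|^2\ge\|v\|^2/\kappa$ for every $v$ with at most $2s$ nonzero entries.

**II.** $\max(s,k)\ge2r$.

**III.** $r\ge K\log(pq)$, for a constant $K$ depending only on $\kappa$.

The lower bound $d$ also applies to an oracle who knows the relevant predictors and responses. Under I–III, that knowledge therefore does not lower the minimax risk at all. We are not aware of an earlier exact finite-sample value in sparse regression with unknown support. We also prove that the order in III cannot be improved when $p\ge2s$, $q\ge2k$ and $r<\min(s,k)$.

The normalization in I is harmless, because rescaling predictors does not change the set of means $XC$. Condition I permits $p\gg n$ and places no upper bound on the sparse eigenvalues.

Section 2 introduces the risk estimate on which the argument rests, and Section 3 constructs the estimator. Section 4 analyzes its components. The main theorems appear in Section 5, followed by a discussion in Section 6. The remaining proofs are in the Appendix.

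## 2. Unbiased risk estimation approach

Write $\Theta=XC$. Let $\delta(Y)$ be locally Lipschitz with polynomially bounded derivative, as all estimators constructed below are. By Stein's identity [19],
$$\mathrm{SURE}(\delta)=\|Y-\delta\|^2+2\operatorname{div}\delta-nq$$
has expectation $\mathbb E\|\delta-\Theta\|^2$. The next lemma is a form of the mixture calculation of George [13] and Leung and Barron [15].

**Lemma 1.** *Let $w_\alpha(Y)>0$ be finitely many locally Lipschitz weights with sum one, and let $\delta=\sum_\alpha w_\alpha\delta_\alpha$. Almost everywhere,*
$$\mathrm{SURE}(\delta)\le\sum_\alpha w_\alpha\{\mathrm{SURE}(\delta_\alpha)+\|\nabla\log w_\alpha\|^2\}.$$

Indeed, since $\sum\nabla w_\alpha=0$,
$$\mathrm{SURE}(\delta)=\sum_\alpha w_\alpha\{\mathrm{SURE}(\delta_\alpha)-\|\delta_\alpha-\delta\|^2+2\langle\nabla\log w_\alpha,\delta_\alpha-\delta\rangle\},$$
and the lemma follows by completing the square.

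Averaging over supports is usually analyzed with an additive error equal to the logarithm of their number. An exact result cannot afford any fixed error, however small, because the risk must approach $d$ along some sequence of strong signals. We will show that the cost of selection is controlled by the weak rows, weak columns and weak singular values of the fit. These are also the places where shrinkage saves risk, and under III the saving exceeds the cost at every $C$.

## 3. A sparse and low-rank shrinkage estimator

Put
$$a=\max(s,k)-r,\quad b=\min(s,k)-r,\quad m=\lfloor(a-b)/2\rfloor,\quad\lambda=144a.$$
Then $d=sk-ab$. Condition II gives $r\le a$ and $s,k\le2a$.

A support is a pair $\alpha=(I,J)$ with $|I|=s$ and $|J|=k$. Let $\mathcal L_\alpha$ be the space of $n\times q$ matrices whose columns lie in the span of $X_I$ and vanish outside $J$. We identify it isometrically with $\mathbb R^{s\times k}$. Let $Y_\alpha$ be the projection of $Y$ on $\mathcal L_\alpha$, and write
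$$Y_\alpha=\sum_i\sqrt{\ell_i}\,\mathbf u_i\mathbf v_i^\top,\qquad T_\alpha=\sum_{i\le r}\sqrt{\ell_i}\,\mathbf u_i\mathbf v_i^\top,\qquad D_\alpha=\|Y-T_\alpha\|^2 .$$
The squared singular values $\ell_1\ge\ell_2\ge\cdots$ are continued by zeros. The estimator is built in three steps.

*Rank reduction.* Suppose $s\ge k$; otherwise apply this step to the transpose. Let $P$ be an orthogonal projection of rank $r$ in $\mathbb R^{k+m}$, and let $H$ be its upper left $k\times k$ block. Give $P$ the density proportional to $\exp\{\operatorname{tr}(Y_\alpha HY_\alpha^\top)/4\}$ with respect to the uniform law. Denoting expectation under this law by $\mathsf E$, set
$$G_\alpha=Y_\alpha\,\mathsf EH .$$
For $m=0$ this is the posterior mean of $AB^\top$ under the square root of the likelihood, with $A$ flat and $B$ a uniform orthonormal frame. The temperature is that of [15]; see [6] for exponential weights with another low-rank prior. The $m$ extra coordinates provide additional shrinkage for elongated blocks.

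*Row and column shrinkage.* Let $F_\alpha=\sum_i(1-\lambda/\ell_i)_+\sqrt{\ell_i}\,\mathbf u_i\mathbf v_i^\top$, a positive-part rule of Efron–Morris type [11]. Let $\tilde x_i$, $i\in I$, be the columns of $X_I(X_I^\top X_I)^{-1}$, and let $e_j$ be the coordinate vectors of $\mathbb R^q$. Define
$$U_\alpha=\sum_{i\in I}\frac{r\,\tilde x_i\tilde x_i^\top F_\alpha}{\|F_\alpha^\top\tilde x_i\|^2+r}+\sum_{j\in J}\frac{r\,F_\alpha e_je_j^\top}{\|F_\alpha e_j\|^2+r},\qquad\delta_\alpha=G_\alpha-\eta U_\alpha .$$
These factors have the form of the row and column precisions in the algorithm of [14], with their small constant $\omega_0$ replaced by $r$.

*Selection.* Finally, put
$$X\hat C=\sum_\alpha w_\alpha\delta_\alpha,\qquad w_\alpha\propto\exp(-\beta D_\alpha).\tag{2}$$
The positive constants $\eta$ and $\beta$ will depend only on $\kappa$.

## 4. Risk analysis

Conditions I and II are assumed in this section. The notation $\lesssim$ hides a constant depending only on $\kappa$, and pointwise statements hold for almost every $Y$. For $B\in\mathcal L_\alpha$, let
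$$\Phi_\alpha(B)=\sum_{i\in I}\frac{r^2}{\|B^\top\tilde x_i\|^2+r}+\sum_{j\in J}\frac{r^2}{\|Be_j\|^2+r}.$$
Define
$$\tau_\alpha=\sum_{i\le r}\frac1{\ell_i+a},\qquad S_\alpha=\Phi_\alpha(T_\alpha)+a^2\tau_\alpha,$$
$$Z_\alpha=\sum_{i>r}\ell_i\mathbf 1(\ell_i>\lambda),\qquad\rho_\alpha=\min\{Z_\alpha,(a+Z_\alpha)^3S_\alpha\}.$$
The quantity $S_\alpha$ measures the weak parts of the fit, while $Z_\alpha$ vanishes unless the noise in the block is unusually large. Given $C\in\mathcal C(r,s,k)$, fix a support containing its nonzero rows and columns, and denote that support by $0$.

### 4.1. Rank reduction

**Lemma 2.** *Suppose that $a$ exceeds an absolute constant. Put $\mu=\ell_{r+1}$ and $\Lambda=a+\mu$.*

*(a) We have*
$$\mathrm{SURE}(G_\alpha)\le D_\alpha+2d-nq-\tfrac45m^2\tau_\alpha+\Xi,$$
*where $\Xi\lesssim\Lambda^{3/2}(\log\Lambda)\tau_\alpha$. If $\mu\ge a^{5/4}$, then also $\Xi\lesssim\mu$.*

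*(b) We have $Y_\alpha-G_\alpha=\sum_i\bar Q_i\sqrt{\ell_i}\,\mathbf u_i\mathbf v_i^\top$ with $0\le\bar Q_i\le1$ and*
$$(\ell_i-\lambda)_+\bar Q_i\le4a\mathbf 1(i\le r)+z_i,$$
*where $z_i\ge0$ and $\sum z_i\le2Z_\alpha$.*

Part (a) gives a saving when the block is elongated. For nearly square blocks the saving comes from the residual.

**Lemma 3.** $\mathbb ED_0\le nq-d-\frac14ab\,\mathbb E\tau_0$.

### 4.2. Row and column shrinkage

**Lemma 4.** *There are $\eta_0>0$ and $K_1\ge1$, depending only on $\kappa$, with the following property. If $0<\eta\le\eta_0$ and $r$ exceeds a constant depending on $\kappa$ and $\eta$, then*
$$\mathrm{SURE}(\delta_\alpha)\le D_\alpha+2d-nq-\frac\eta{24}S_\alpha+K_1\eta\,ab\,\tau_\alpha+K_1\rho_\alpha .$$

### 4.3. Predictor and response selection

Measure the departure of $\alpha$ from the true support $(I_0,J_0)$ by
$$t_\alpha=|I\setminus I_0|+|J\setminus J_0|,\qquad\Delta_\alpha=T_\alpha-T_0,\qquad\Gamma_\alpha=\|\Delta_\alpha\|^2+rt_\alpha .$$

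**Lemma 5.** *There is $K_2\ge1$, depending only on $\kappa$, with the following property. If $0<\nu\le1$ and $r\ge8\log(pq)/\nu$, there is a random variable $\Omega\ge0$ such that*
$$\mathbb P(\Omega>u)\le5e^{-(\nu r+u)/4}\quad(u\ge0),\qquad Z_\alpha\le4(\nu\Gamma_\alpha+\Omega)\quad\text{for all }\alpha,$$
*and, for all $\alpha\ne0$,*
$$D_\alpha-D_0\ge\tfrac18\Gamma_\alpha-K_2(S_\alpha+\Omega),\tag{3}$$
$$(\kappa\Gamma_\alpha)^{-1}\le S_0\le K_2(S_\alpha+\Gamma_\alpha).\tag{4}$$

The comparison is with the oracle fit $T_0$ and not with $\Theta$. Consequently the estimation error that both fits share does not appear in (3). No lower bound on the signal is required.

## 5. Exact minimaxity

**Theorem 6.** *For every $\kappa\ge1$ there are positive constants $K,\eta,\beta,c$ such that, under I–III, the estimator (2) satisfies*
$$\mathbb E\|X\hat C-XC\|^2\le d-c\sum_{i=1}^r\frac{a^2}{\sigma_i(XC)^2+a}\qquad\text{for all }C\in\mathcal C(r,s,k),$$
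*where $\sigma_i(\cdot)$ is the $i$th singular value. Moreover $R^*=d=r(s+k-r)$, so this estimator is exactly minimax.*

**Theorem 7.** *Under I, we have $R^*\ge d$, and the bound $d$ holds even when the support is known. In addition,*
$$R^*\ge d-r+\frac{\log(p-s+1)}{16\kappa}\quad\text{if }r<s,\qquad R^*\ge d-r+\frac{\log(q-k+1)}{16}\quad\text{if }r<k.$$

Suppose that I and II hold, $p\ge2s$, $q\ge2k$ and $r<\min(s,k)$. Then $\max(p-s+1,q-k+1)\ge(pq)^{1/4}$, and the two theorems give
$$R^*=d\ \text{ if }\ r\ge K\log(pq),\qquad R^*>d\ \text{ if }\ r<\frac{\log(pq)}{64\kappa}.$$
This threshold cannot be read off the benchmark rate. If $s=p/2$ and $k=q/2$, for example, the selection terms in the rate become negligible as soon as $r\to\infty$. Exactness still requires $r\gtrsim\log(pq)$.

The estimator uses the bounds $s$ and $k$. The last theorem shows that every exactly minimax estimator must do so.

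**Theorem 8.** *Assume I, and suppose that an estimator has risk at most $d$ throughout $\mathcal C(r,s,k)$. Its maximum risk is infinite over $\mathcal C(r,s+1,k)$ if $s<p$, and over $\mathcal C(r,s,k+1)$ if $k<q$.*

## 6. Discussion

Under I–III, the parameter count used in [14] is the minimax risk of the whole problem, selection included. The mechanism is multivariate. Each relevant predictor or response carries $r$ loadings, and shrinking a weak one saves risk of order $r$, whereas searching for it costs order $\log(pq)$. For a design with $X^\top X=nI_p$, the theorem also gives the exact minimax risk $\sigma^2d/n$ for estimating $C$ itself.

Several questions remain. The constant $K$ from our proof is large, and we have not found the sharp constant in the threshold. The estimator sums over all supports and is not itself sparse or of low rank, and we make no claim about efficient computation. Unknown variance, correlated errors and the range $\max(s,k)<2r$ are not covered.

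## Appendix. Proofs

We use the singular value inequalities of Weyl and Mirsky, the entropy and Fano inequalities [1], and three other standard facts.

**(F1)** Let $W$ be a uniform orthonormal $N$-frame in $\mathbb R^h$, and let $W_1$ consist of its first $j\le h-N$ rows. Then $W_1$ has density proportional to $\det(I-W_1^\top W_1)^{(h-N-j-1)/2}$ on the unit ball of the operator norm [10, Ch. 7]. By invariance, the other rows equal $O(I-W_1^\top W_1)^{1/2}$, with $O$ a uniform frame independent of $W_1$.

**(F2)** Restricting a centered Gaussian law to a symmetric convex set does not increase the second moment of any coordinate [2].

**(F3)** A standard Gaussian $i\times j$ matrix has operator norm above $\sqrt i+\sqrt j+u$ with probability at most $e^{-u^2/2}$ [7]. The distance from a standard Gaussian vector to a set of probability at least $1/2$ exceeds $u$ with probability at most $e^{-u^2/2}$ [1].

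We also need two elementary comparisons. For vectors $z,z'$, $h\ge1$ and $0<\varepsilon\le1$,
$$\frac{h^2}{\|z\|^2+h}\le\frac3\varepsilon\,\frac{h^2}{\|z'\|^2+h}+\varepsilon\|z-z'\|^2,\tag{5}$$
$$\frac1{\|z\|^2+h}\le\frac{2(1+\|z-z'\|^2)}{\|z'\|^2+h}.\tag{6}$$
Inequality (5) is trivial if $\|z-z'\|^2\ge h/\varepsilon$. Its other case, and (6), follow from $\|z'\|^2\le2\|z\|^2+2\|z-z'\|^2$.

### A.1. A one-dimensional bound

**Lemma 9.** *Let $N\ge4$ and $\gamma\ge0$. Let $t$ have density proportional to $t^{N/2-1}(1-t)^{-1/2}e^{-\gamma t}$ on $(0,1)$, and put $z(\gamma)=\gamma\mathbb Et-N/2$. Then $z\le\sqrt N$, and $z\lesssim N/\gamma$ for $\gamma\ge3N$. For $0\le\theta\le1/2$,*
$$\log\mathbb Ee^{\theta\gamma t}\le(N/2+\sqrt N)(\theta+\theta^2).$$

*Proof.* Let $f(\gamma)=\mathbb Et$, so that $f'=f^2-\mathbb Et^2$. Integrating the derivative of $t^{N/2}(1-t)^{1/2}e^{-\gamma t}$ gives $\gamma(f-\mathbb Et^2)=N(1-f)/2-f/2$. Hence
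$$z'=f/2-(1-f)z.$$
We have $z<0$ for $\gamma\le N/2$, and $z'\le1/2$ wherever $z\ge0$. Thus $z\le(\gamma-N/2)_+/2$. Wherever $z>0$, it follows that $\gamma(1-f)=\gamma-N/2-z\ge z$, and so $\gamma z'\le N/4+z/2-z^2$. This is negative at $z=\sqrt N$, which proves the first bound.

For $\gamma\ge2N$ we now have $f\le N/\gamma\le1/2$, so $z'\le N/(2\gamma)-z/2$ wherever $z\ge0$. The function $2N/\gamma+\sqrt Ne^{-(\gamma-2N)/2}$ is a supersolution and dominates $z$ at $2N$. This proves the second bound.

For the third, $\log\mathbb Ee^{\theta\gamma t}=\int_{(1-\theta)\gamma}^\gamma f\le-(N/2+\sqrt N)\log(1-\theta)$. ∎

### A.2. Proof of Lemma 2

Drop the subscript $\alpha$ from scalar quantities and assume $s\ge k$. Choose coordinates in which $Y_\alpha^\top Y_\alpha$ is diagonal. Put $N=b+m$, so that $(a-1)/2\le N\le a$ and $k+m=r+N$. Let $L=\operatorname{diag}(\ell_1,\dots,\ell_{r+N})$ and $Q=I-P$. Then $Q$ has density proportional to $e^{-\operatorname{tr}(QL)/4}$.

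By sign symmetry $\mathsf EP$ is diagonal. Call its entries $\bar P_i=1-\bar Q_i$, and let $\bar P_*$ be their common value for $i>k$ (zero if $m=0$). Define
$$\Xi=\mathsf E\operatorname{tr}(QL)-\sum_{i>r}\ell_i-2rN .$$

*Step 1: the risk estimate.* Differentiation gives
$$\operatorname{div}G_\alpha=s\operatorname{tr}\mathsf EH+\tfrac12\mathsf E\|Y_\alpha H-G_\alpha\|^2 .$$
Hence
$$\mathrm{SURE}(G_\alpha)=\|Y-Y_\alpha\|^2+\mathsf E\|Y_\alpha(I-H)\|^2+2s(r-m\bar P_*)-nq .$$
Since $Q^2=Q$, we have $\|Y_\alpha(I-H)\|^2=\operatorname{tr}(QL)-\sum_{i\le k<j}\ell_iP_{ij}^2$.

A rotation in the $(i,j)$ plane changes $P_{ii},P_{jj},P_{ij}$ at rates $-2P_{ij}$, $2P_{ij}$, $P_{ii}-P_{jj}$. Invariance of the uniform law therefore gives
$$(\ell_i-\ell_j)\mathsf EP_{ij}^2=2(\bar P_i-\bar P_j).\tag{7}$$
The numbers $y_i=\bar P_i-\bar P_*$, $i\le k$, thus lie in $[0,1]$, and their sum is $r-(k+m)\bar P_*$. Substituting (7) and using $d=sr+rb$, we get
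$$\mathrm{SURE}(G_\alpha)=D+2d-nq+\Xi-2m(s-k-m)\bar P_* .$$

Suppose $m\ge1$ and take $j>k$. By (7), and because $(\ell_i+a)^{-1}$ increases with $i$,
$$\bar P_*=\sum_i\mathsf EP_{ij}^2\ge2\sum_{i\le k}\frac{y_i}{\ell_i+a}\ge2\tau-\frac{2(k+m)\bar P_*}{\ell_r+a}\ge2\tau-4\bar P_* .$$
So $\bar P_*\ge2\tau/5$. As $s-k-m\ge m$, the inequality in (a) follows.

*Step 2: part (b).* Write $Q=WW^\top$ with $W$ an $N$-frame, and apply (F1) with $j=r$. In terms of $M=W_1O^\top$, the diagonal blocks of $Q$ are $MM^\top$ and $I-M^\top M$. Under $\mathsf E$, the density of $M$ is therefore proportional to
$$\det(I-M^\top M)^{-1/2}\exp\Big\{-\tfrac14\sum_{i\le r,\,j\le N}(\ell_i-\ell_{r+j})M_{ij}^2\Big\}.$$
Let $M_-$ consist of the rows other than the $i$th. Write the $i$th row as $\sqrt t\,(I-M_-^\top M_-)^{1/2}\xi$ with $\|\xi\|=1$. Given $M_-$ and $\xi$, the variable $t$ has the law in Lemma 9, with $4\gamma t=\sum_j(\ell_i-\ell_{r+j})M_{ij}^2$. The mean of this sum is thus at most $2N+4\sqrt N\le4a$.

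For $i\le r$ we have $\bar Q_i=\sum_j\mathsf EM_{ij}^2$, whence
$$(\ell_i-\lambda)_+\bar Q_i\le4a+\sum_j(\ell_{r+j}-\lambda)_+\mathsf EM_{ij}^2 .$$
Take $z_i$ to be the last sum for $i\le r$, and $z_i=(\ell_i-\lambda)_+$ for $i>r$. The columns of $M$ have length at most one, so $\sum z_i\le2Z$.

*Step 3: reduction of $\Xi$ to a sphere.* Now apply (F1) with $j=r-1$. The exponent of the determinant is zero, and $O$ is of size $(N+1)\times N$. Let $v=(v_0,\dots,v_N)$ be a unit normal to the range of $O$, and let $A=O^\top\operatorname{diag}(\ell_r,\dots,\ell_{r+N})O$. If $\mathbf w_i$ are the rows of $W_1$, then
$$\operatorname{tr}(QL)=\sum_{i>r}\ell_i+g+\sum_{i<r}\mathbf w_i^\top(\ell_iI-A)\mathbf w_i,\qquad g=\sum_{j=1}^N(\ell_r-\ell_{r+j})v_j^2 .$$
The eigenvalues $\nu_j$ of $A$ satisfy $\ell_{r+j}\le\nu_j\le\ell_{r+j-1}$ and $\sum_j(\nu_j-\ell_{r+j})=g$.

Call the last quadratic form $\mathcal Q(W_1)$. Given $O$, the matrix $W_1$ has density proportional to $e^{-\mathcal Q/4}$ on a symmetric convex set. The divergence theorem for the field $W_1e^{-\mathcal Q/4}$ shows that the conditional mean of $\mathcal Q$ is at most $2(r-1)N$. Hence
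$$\Xi\le\mathsf Eg-2N.\tag{8}$$

Let $\mathsf E_0$ refer to the law of $v$ with density proportional to $e^{-g/4}$ on the sphere. Integrating out $W_1$ shows that the actual law is this one tilted by $e^\psi$, where
$$\psi=\log\frac{\mathcal Z(\nu_1,\dots,\nu_N)}{\mathcal Z(\ell_{r+1},\dots,\ell_{r+N})},\qquad\mathcal Z(\nu)=\int_{\|W_1\|_{\rm op}<1}e^{-\sum_{i,j}(\ell_i-\nu_j)(W_1)_{ij}^2/4}\,dW_1 .$$
By (F2),
$$0\le\partial_j\log\mathcal Z\le\tfrac14\sum_{i<r}\min\{1,2/(\ell_i-\nu_j)\}.$$
The intervals $[\ell_{r+j},\nu_j]$ have disjoint interiors and lie in $[0,\min(\ell_r,B)]$, where $B=\Lambda+g$. The integral of the $i$th minimum over this range is at most $4B/\ell_i$ if $\ell_i\ge2B$, and is $\lesssim\log B$ otherwise. Also $B\le2(\ell_r+a)\le2r/\tau\le2\Lambda/\tau$. Therefore
$$0\le\psi\lesssim\tau(\Lambda+g)\log(\Lambda+g)\le\vartheta(\Lambda+g),\qquad\vartheta=\tau\log(2\Lambda/\tau).\tag{9}$$

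Under $\mathsf E_0$, condition on the direction of $(v_1,\dots,v_N)$. Then $t=1-v_0^2$ has the law in Lemma 9, with $g=4\gamma t$ and $4\gamma\ge\ell_r-\mu$. It follows that
$$\log\mathsf E_0e^{\theta g/4}\le(N/2+\sqrt N)(\theta+\theta^2),\qquad0\le\theta\le\tfrac12.\tag{10}$$
Using the first bound of Lemma 9 if $\ell_r\le24\Lambda$, and the second otherwise, we also obtain
$$\mathsf E_0g-2N\lesssim\Lambda^{3/2}/(\ell_r+a)\le\Lambda^{3/2}\tau.\tag{11}$$

*Step 4: bounds on $\Xi$.* If $\tau\ge\Lambda^{-1/6}$, then (8) gives $\Xi\le\ell_r\le\Lambda/\tau\le\Lambda^{4/3}\tau$.

Suppose $\tau<\Lambda^{-1/6}$, so that $\vartheta$ is small for large $a$. As $\psi\ge0$, the relative entropy of the tilted law is at most $\mathsf E\psi$. The entropy inequality and (10) give
$$\mathsf Eg\le4\theta^{-1}\mathsf E\psi+(2N+4\sqrt N)(1+\theta).$$
Take $\theta=\sqrt\vartheta$ and use (9). This yields first $\mathsf Eg\lesssim\Lambda$, and then
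$$\Xi\lesssim\Lambda\sqrt\vartheta+\sqrt\Lambda.\tag{12}$$
If $\mu\ge a^{5/4}$, then $\tau\le a/\mu\le\mu^{-1/5}<\Lambda^{-1/6}$, so (12) applies and gives $\Xi\lesssim\mu$.

If $1/(\Lambda\log\Lambda)\le\tau<\Lambda^{-1/6}$, then $1/\Lambda\le\vartheta\lesssim\tau\log\Lambda$. In this case (12) gives $\Xi\lesssim\Lambda^{3/2}\vartheta$, as required.

Finally let $\tau<1/(\Lambda\log\Lambda)$, so that $\vartheta\lesssim1/\Lambda$. Since $\mathsf E_0e^\psi\ge1$,
$$\mathsf Eg-2N\le(\mathsf E_0g-2N)_++\mathsf E_0\{(g-2N)_+\,\psi\,e^\psi\}.$$
By (9) and (10), the $L^3(\mathsf E_0)$ norms of the last three factors are $\lesssim\sqrt\Lambda$, $\lesssim\tau\Lambda\log\Lambda$ and $\lesssim1$, respectively. For the first take $\theta=N^{-1/2}$, and for the other two take $\theta$ of order $1/\Lambda$. Hölder's inequality and (11) complete the proof. ∎

### A.3. Proof of Lemma 3

Assume $s\ge k$. Rotate $Y_0$ on the left so that its mean is supported on the first $r$ rows. Then rotate on the right, using only those rows, to reach the form
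$$\begin{pmatrix}A&0\\B&B'\end{pmatrix}.$$
Here $A$ is $r\times r$, while $B$ ($a\times r$) and $B'$ ($a\times b$) are standard Gaussian, and the three are independent. Let $W=A^\top A+B^\top B$. Projection on the span of the first $r$ columns gives an approximation of rank $r$, so
$$\mathbb E\|Y_0-T_0\|^2\le ab-b\,\mathbb E\operatorname{tr}(BW^{-1}B^\top).$$

For a row $\mathbf b_i$ of $B$, put $R_i=(W-\mathbf b_i\mathbf b_i^\top+aI)^{-1}$ and $y_i=\mathbf b_i^\top R_i\mathbf b_i$. The trace is at least $\sum_{i\le a}y_i/(1+y_i)$. By interlacing, $\tau_0\le\operatorname{tr}R_i\le r/a\le1$. Given $R_i$, the variable $y_i$ has mean $\operatorname{tr}R_i$ and second moment at most $3(\operatorname{tr}R_i)^2$. By Cauchy–Schwarz,
$$\mathbb E\Big(\frac{y_i}{1+y_i}\Bigm|R_i\Big)\ge\frac{\operatorname{tr}R_i}{1+3\operatorname{tr}R_i}\ge\frac{\operatorname{tr}R_i}4 .$$
Add $\mathbb E\|Y-Y_0\|^2=nq-sk$ and use $sk-ab=d$. ∎

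### A.4. Proof of Lemma 4

We omit the subscript $\alpha$ except on $Y_\alpha$. Condition I gives $\sum_i\tilde x_i\tilde x_i^\top\preceq\kappa I$. Since $\tilde x_i^\top x_i=1$, we also have $1\le\|\tilde x_i\|^2\le\kappa$.

Put $f_i=F^\top\tilde x_i$ and $\varphi_i=r/(\|f_i\|^2+r)$. The row part of $U$ is $U'=\sum\varphi_i\tilde x_if_i^\top$, and the row part of $\Psi=\Phi(F)$ is $\Psi'=r\sum\varphi_i$. We have
$$\sum\varphi_i^2\|f_i\|^2\le\Psi',\qquad\|U'\|^2\le\kappa\Psi'.$$
Let $h=\#\{l\le r:\ell_l<2\lambda\}$, and note that $h\lesssim a\tau$.

*The divergence.* The map $F$ applies $\phi(x)=(x-\lambda/x)_+$ to the singular values $\sigma_l=\sqrt{\ell_l}$. In the basis $\mathbf u_l\mathbf v_j^\top$, the Jacobian of such a map is symmetric and couples only $(l,j)$ with $(j,l)$ [4]. Its eigenvalues are among $\phi'(\sigma_l)$ and $\{\phi(\sigma_l)\pm\phi(\sigma_j)\}/(\sigma_l\pm\sigma_j)$, so they lie in $[0,2]$. Its diagonal entry at $(l,j)$ is $\phi'(\sigma_j)$ if $l=j$, and otherwise is
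$$\frac{(\ell_l-\lambda)_+-(\ell_j-\lambda)_+}{\ell_l-\ell_j}.$$
In both cases the entry is at least $(1-\lambda/\ell_j)_+$, in the second by convexity.

For any unit vector $x$, the Jacobian of $F^\top x$ with respect to $Y_\alpha^\top x$ consequently has norm at most $2$ and trace at least $(r-h)/2$. The product rule gives, for $r\ge16$,
$$\operatorname{div}U'\ge\sum_i\|\tilde x_i\|^2\varphi_i\{(r-h)/2-4\}\ge\Psi'/4-\kappa ah.\tag{13}$$

*The cross term.* Let $\pi_l=\sum_i\varphi_i(\tilde x_i^\top\mathbf u_l)^2$, so that $\pi_l\le\kappa\min(1,\Psi)$. By Lemma 2(b),
$$\langle Y-G,U'\rangle=\sum_l(\ell_l-\lambda)_+\bar Q_l\pi_l\le4a\sum_{l\le r}\pi_l+2\kappa Z\min(1,\Psi).$$
Indices with $\ell_l<2\lambda$ contribute at most $4\kappa ah$ to the first term. For the others, $\phi(\sigma_l)^2\ge\ell_l/4$ and
$$4a\varphi_i\le\tfrac18\varphi_i^2\phi(\sigma_l)^2+32a^2/\phi(\sigma_l)^2 .$$
Multiply by $(\tilde x_i^\top\mathbf u_l)^2$ and sum over $i$ and $l$. These indices contribute at most $\Psi'/8$ plus a constant times $a^2\tau$.

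The column part is treated identically, with $e_j$ in place of $\tilde x_i$. Combining both parts with (13) gives
$$\langle Y-G,U\rangle-\operatorname{div}U+\Psi/8\lesssim a^2\tau+Z\min(1,\Psi),\qquad\|U\|^2\le2\kappa\Psi .$$
Now $\mathrm{SURE}(\delta)-\mathrm{SURE}(G)=2\eta\{\langle Y-G,U\rangle-\operatorname{div}U\}+\eta^2\|U\|^2$. For $\eta\le1/(16\kappa)$ it follows that
$$\mathrm{SURE}(\delta)-\mathrm{SURE}(G)+\eta\Psi/8\lesssim\eta a^2\tau+Z\min(1,\Psi).\tag{14}$$

*Conclusion.* We have $\|F-T\|^2\le\sum_{l\le r}\min(\ell_l,\lambda^2/\ell_l)+Z\lesssim a^2\tau+Z$. By (5) with $\varepsilon=1$, and because $\Phi(T)\le S$,
$$\Phi(T)-3\Psi\lesssim a^2\tau+\min(Z,S)\le a^2\tau+\rho .$$
By (6) and $\tau\le1$, we have $\Psi\lesssim(a^2+Z)S$. Thus $Z\min(1,\Psi)\lesssim\rho$.

If $\mu<a^{5/4}$, Lemma 2(a) gives $\Xi\le\eta a^2\tau$ for large $a$. Otherwise $\mu>\lambda$, so $Z\ge\mu$ and $\Xi\lesssim\min(Z,Z^2\tau)\le\rho$. Inserting these bounds and Lemma 2(a) into (14), we obtain
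$$\mathrm{SURE}(\delta)-(D+2d-nq)+\tfrac45m^2\tau+\tfrac\eta{24}S\lesssim\eta a^2\tau+\rho .$$
Finally, $a^2\le2ab+25m^2$ for large $a$. For small $\eta$, the multiple of $\eta m^2\tau$ on the right is absorbed on the left. ∎

### A.5. Proof of Lemma 5

*The noise variables.* Let $\Pi_U$ and $\Pi_V$ project on the column and row spaces of $T_0$. Let $\tilde E_\alpha$ be the projection of $E$ on the space of the enlarged support $(I\cup I_0,J\cup J_0)$. It is a standard Gaussian matrix with at most $4a$ rows and columns. Let $\omega_\alpha$ be its Frobenius distance from the operator norm ball of radius $6\sqrt a$, that is,
$$\omega_\alpha^2=\sum_j\{\sigma_j(\tilde E_\alpha)-6\sqrt a\}_+^2 .$$
By (F3), $\mathbb P(\omega_\alpha>0)\le e^{-2a}$ and $\mathbb P(\omega_\alpha^2>u)\le e^{-u/2}$. The means of $Y_\alpha$ and $Y_0$ have rank at most $r$, so Weyl's inequality gives
$$\max\{\sigma_{r+j}(Y_\alpha),\sigma_{r+j}(Y_0)\}\le\sigma_j(\tilde E_\alpha).\tag{15}$$
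In particular $Z_\alpha\le4\omega_\alpha^2$.

Let $\mathcal H_\alpha$ be the sum of the two spaces
$$\operatorname{ran}\Pi_U\otimes\mathbb R^{J\setminus J_0}\quad\text{and}\quad(\operatorname{span}X_{I\cup I_0}\ominus\operatorname{span}X_{I_0})\otimes\operatorname{ran}\Pi_V .$$
It has dimension at most $rt_\alpha$, is orthogonal to $\mathcal L_0$, and depends on the data only through $Y_0$. If $\xi_\alpha$ is the length of the projection of $E$ on it, then $\xi_\alpha^2$ is chi-squared given $Y_0$. Hence $\mathbb P(\xi_\alpha^2>4rt_\alpha+u)\le e^{-rt_\alpha/2-u/4}$. Define
$$\Omega=\max\Big\{\omega_0^2,\ \max_{\alpha\ne0}(\omega_\alpha^2-\nu rt_\alpha),\ \max_{\alpha\ne0}(\xi_\alpha^2-4rt_\alpha)\Big\}.$$
At most $(sp+kq)^t\le(pq)^{2t}\le e^{\nu rt/4}$ supports have $t_\alpha=t$, and $\mathbb P(\omega_0^2>u)\le e^{-a-u/4}$. A union bound gives the stated tail. The bound on $Z_\alpha$ follows from the definition of $\Omega$.

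*The difference of residuals.* Fix $\alpha\ne0$, and write $\Delta=\Delta_\alpha$ and $R=Y-T_0$. Then
$$D_\alpha-D_0=\|\Delta\|^2-2\langle R,\Delta\rangle,\qquad R=(Y_0-T_0)+(E-\tilde E_0).$$
Let $\Delta^\perp=(I-\Pi_U)\Delta(I-\Pi_V)$. The matrix $\Delta-\Delta^\perp$ is orthogonal to $Y_0-T_0$, and its component orthogonal to $\mathcal L_0$ lies in $\mathcal H_\alpha$. Thus
$$\langle R,\Delta-\Delta^\perp\rangle\le\xi_\alpha\|\Delta\| .$$
In $\langle R,\Delta^\perp\rangle$ we may replace $R$ by $(Y_0-T_0)+\tilde E_\alpha-\tilde E_0$. Each of these three matrices is within $\omega_\alpha$ of the operator norm ball of radius $6\sqrt a$, the first by (15). With $\|\cdot\|_*$ the nuclear norm,
$$\langle R,\Delta^\perp\rangle\le18\sqrt a\,\|\Delta^\perp\|_*+3\omega_\alpha\|\Delta\| .$$

Let $\Pi'$ project on the column space of $T_\alpha$. Then $\Delta^\perp=(I-\Pi_U)\Pi'\Delta(I-\Pi_V)$, so $\|\Delta^\perp\|_*\le\|(I-\Pi_U)\Pi'\|\,\|\Delta\|$. Let $\ell_i$ and $\mathbf u_i$ refer to $Y_0$, and put $y_i=\|(I-\Pi')\mathbf u_i\|^2\le1$. Both $\Pi_U$ and $\Pi'$ have rank $r$, so
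$$\|(I-\Pi_U)\Pi'\|^2=\sum_{i\le r}y_i,\qquad\sum_{i\le r}\ell_iy_i=\|(I-\Pi')\Delta\|^2\le\|\Delta\|^2 .$$
Splitting the indices at $\ell_i=a/\varepsilon$ gives $a\sum y_i\le\varepsilon\|\Delta\|^2+2a^2\tau_0/\varepsilon$ for $0<\varepsilon\le1$. Take $\varepsilon$ small and apply Young's inequality to the preceding bounds. We obtain
$$\tfrac12\|\Delta\|^2-(D_\alpha-D_0)\lesssim\xi_\alpha^2+\omega_\alpha^2+a^2\tau_0\lesssim rt_\alpha+\Omega+S_0,\tag{16}$$
with constants that do not depend on $\nu$.

*Dropped rows and columns.* Write $T_\alpha=XC_\alpha$ with $C_\alpha$ supported on $\alpha$. Its $i$th row is $T_\alpha^\top\tilde x_i$, and I gives $\|C_\alpha-C_0\|^2\le\kappa\|\Delta\|^2$.

Consider the rows of $C_0$ indexed by $I_0\setminus I$ and the columns of $T_0$ indexed by $J_0\setminus J$. There are $t_\alpha$ such vectors $z$. Their squared lengths sum to at most $(\kappa+1)\|\Delta\|^2$, and each contributes $r^2/(\|z\|^2+r)$ to $S_0$. Each also satisfies $\|z\|^2+r\le\kappa\Gamma_\alpha$, which proves the first inequality of (4). Summing $r\le\varepsilon\|z\|^2+2\varepsilon^{-1}r^2/(\|z\|^2+r)$ over these vectors gives
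$$rt_\alpha\le\varepsilon(\kappa+1)\|\Delta\|^2+2S_0/\varepsilon .$$
With $\varepsilon$ small, (16) becomes
$$\tfrac14\Gamma_\alpha-(D_\alpha-D_0)\lesssim S_0+\Omega.\tag{17}$$

Match each retained row or column with itself, and each dropped one with a distinct added one. Match the singular values of $T_0$ and $T_\alpha$ in order. The squared differences of the matched objects sum to at most $(2\kappa+3)\|\Delta\|^2$, where Mirsky's inequality handles the singular values. By (5),
$$S_0\le3S_\alpha/\varepsilon+\varepsilon(2\kappa+3)\|\Delta\|^2 .$$
This proves the second inequality of (4). With $\varepsilon$ small, it also turns (17) into (3). ∎

### A.6. Proof of Theorem 6

Choose, in this order,
$$\varepsilon=\frac1{1536K_1K_2},\quad\eta=\min\Big(\eta_0,\frac\varepsilon{12K_1}\Big),\quad\zeta=K_1\eta\varepsilon,\quad\beta=\sqrt{\zeta/8},\quad\nu=\frac\zeta{8K_1}.$$
These depend only on $\kappa$. For large $K$, condition III implies the size requirements of all the lemmas.

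Almost everywhere $\nabla D_\alpha=2(Y-T_\alpha)$, and so $\nabla\log w_\alpha=2\beta(T_\alpha-\sum_{\alpha'}w_{\alpha'}T_{\alpha'})$. Hence
$$\sum w_\alpha\|\nabla\log w_\alpha\|^2\le4\beta^2\sum w_\alpha\|\Delta_\alpha\|^2 .$$
Put $u_\alpha=D_\alpha-D_0$. Lemmas 1, 3 and 4 give
$$\mathbb E\|X\hat C-\Theta\|^2-d\le\mathbb E\sum_\alpha w_\alpha V_\alpha,\tag{18}$$
where
$$V_\alpha=u_\alpha+\tfrac\zeta2\|\Delta_\alpha\|^2-\tfrac\eta{24}S_\alpha+ab(K_1\eta\tau_\alpha-\tau_0/4)+K_1\rho_\alpha .$$

Let $\Omega'=(a+\Omega)^3\mathbf 1(\Omega>0)$. Since $Z_0\le4\Omega$, we have $\rho_0\lesssim\Omega'S_0$. Thus
$$V_0+\eta S_0/24\lesssim\Omega'S_0 .$$

Now let $\alpha\ne0$. By (5), Mirsky's inequality and $b\le a$,
$$ab\,\tau_\alpha\le3ab\,\tau_0/\varepsilon+\varepsilon\|\Delta_\alpha\|^2 .$$
The fourth term of $V_\alpha$ is therefore at most $\zeta\Gamma_\alpha$. By Lemma 5, the fifth is at most $\zeta\Gamma_\alpha/2+4K_1\Omega$. Hence
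$$V_\alpha\le u_\alpha+2\zeta\Gamma_\alpha-\eta S_\alpha/24+4K_1\Omega .$$
Add $32\zeta\{u_\alpha-\Gamma_\alpha/8+K_2(S_\alpha+\Omega)\}$, which is nonnegative by (3). Since $32\zeta K_2=\eta/48$, we get
$$V_\alpha\le\{2(u_\alpha)_+-\zeta\Gamma_\alpha\}+\{5K_1\Omega-\tfrac\zeta2\Gamma_\alpha\}-\{\tfrac\zeta2\Gamma_\alpha+\tfrac\eta{48}S_\alpha\}.$$
By (4), the last bracket is at least a positive constant times $S_0$, and the middle bracket is $\lesssim\Omega^2/\Gamma_\alpha\lesssim\Omega'S_0$. For the first bracket, $w_\alpha\le e^{-\beta u_\alpha}$ and (4) give
$$w_\alpha\{2(u_\alpha)_+-\zeta\Gamma_\alpha\}\le\frac2\beta e^{-\beta\zeta\Gamma_\alpha/2}\lesssim\Gamma_\alpha^{-1}e^{-\beta\zeta\Gamma_\alpha/4}\lesssim S_0\,e^{-\beta\zeta rt_\alpha/4}.$$
The sum over $\alpha\ne0$ is $\lesssim S_0\sum_{t\ge1}(pq)^{2t}e^{-\beta\zeta rt/4}$. For large $K$ this is an arbitrarily small multiple of $S_0$. Thus (18) yields
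$$\mathbb E\|X\hat C-\Theta\|^2-d\le-c_1\mathbb ES_0+K_3\,\mathbb E(\Omega'S_0),\tag{19}$$
with $c_1,K_3>0$ depending only on $\kappa$.

It remains to compare the two expectations uniformly in the signal. Let $S_*$ be the nonrandom value of $S_0$ obtained by putting $\Theta$ in place of $T_0$. Since $\|T_0-\Theta\|\le2\|\tilde E_0\|$, inequality (6) gives
$$S_*/W\le S_0\le WS_*,\qquad W=2(1+4\kappa\|\tilde E_0\|^2).$$
By Jensen's inequality, $S_*\le\mathbb EW\,\mathbb ES_0$. Cauchy–Schwarz and the tail bound for $\Omega$ then give
$$\mathbb E(\Omega'S_0)\le(\mathbb E\Omega'^2\,\mathbb EW^2)^{1/2}\,\mathbb EW\,\mathbb ES_0\lesssim(pq)^5e^{-\nu r/8}\,\mathbb ES_0 .$$
For large $K$, the right side of (19) is therefore at most $-c_1\mathbb ES_0/2$.

Finally, $S_0\ge a^2\tau_0$, and the squared singular values of $Y_0$ satisfy $\mathbb E\ell_i\lesssim\sigma_i(\Theta)^2+a$ by Weyl's inequality and (F3). Jensen's inequality gives the stated risk bound. The identity $R^*=d$ follows from Theorem 7. ∎

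### A.7. Proof of Theorem 7

Fix index sets $I,J$ with $r\le|I|\le s$ and $r\le|J|\le k$. Let $A$ have $r$ orthonormal columns in the span of $X_I$, and let $B$ have $r$ orthonormal columns supported on $J$. Let $A_1$ and $B_1$ range over matrices with columns in these same two spaces. The matrices $A_1B^\top+AB_1^\top$ form a linear space $\mathcal T$ of dimension $r(|I|+|J|-r)$. For $t>0$,
$$(tA+A_1)(B+B_1/t)^\top=tAB^\top+(A_1B^\top+AB_1^\top)+A_1B_1^\top/t\tag{20}$$
is a mean allowed by A1–A3. It remains so if $|I|=s-1$ and $A_1$ uses one further predictor, or if $|J|=k-1$ and $B_1$ uses one further response.

Restrict $(A_1,B_1)$ to a bounded set and subtract the known matrix $tAB^\top$. Estimators may then be confined to a ball, so the loss is bounded. As $t\to\infty$, the last term of (20) changes the loss, and the law in total variation, by amounts tending uniformly to zero. So $R^*$ is at least the Bayes risk for the mean $A_1B^\top+AB_1^\top$ under any boundedly supported prior on these pairs. Such Bayes risks on $\mathcal T$ approach $\dim\mathcal T$. Taking $|I|=s$ and $|J|=k$ gives the bound $d$, using only one support.

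Now let $r<s$, $|I|=s-1$ and $|J|=k$, so that $\dim\mathcal T=d-r$. Put $M=p-s+1$. We may assume $M\ge4$, since otherwise the claim follows from $R^*\ge d$. For $i\notin I$, let $x_i'$ be the residual of $x_i$ after projection on the span of $X_I$, and let $\mathbf b$ be the first column of $B$.

The $M$ matrices $\varrho x_i'\mathbf b^\top$ are orthogonal to $\mathcal T$ and have norm at most $\varrho$. By I, their squared mutual distances are at least $2\varrho^2/\kappa$. Take $\varrho^2=\frac12\log M$ and the uniform prior. By Fano's inequality, every test among them errs with probability at least $1/4$, so the Bayes risk is at least $\varrho^2/(8\kappa)$. Under the product of this prior with a prior on $\mathcal T$, the two Bayes risks add. This proves the bound for predictors.

For responses, take $|I|=s$ and $|J|=k-1$, and use the matrices $\varrho\mathbf ae_j^\top$, $j\notin J$, where $\mathbf a$ is the first column of $A$. ∎

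### A.8. Proof of Theorem 8

Let $\hat\Theta$ be the estimator of the mean, and take $|I|=s$ and $|J|=k$ in A.7. That argument applies equally to the loss $\|\Pi_{\mathcal T}(\hat\Theta-\Theta)\|^2$. Given $\varepsilon>0$, it provides for every large $t$ a mean $\Theta$ of the form (20), with $A_1,B_1$ bounded independently of $t$, at which this part of the risk is at least $d-\varepsilon$.

Suppose $k<q$. Pick $j\notin J$ and put $z=\mathbf ae_j^\top$. This matrix has norm one and is orthogonal to both $\mathcal T$ and $\Theta$. The total risk at $\Theta$ is at most $d$, so $\mathbb E_\Theta\langle\hat\Theta,z\rangle^2\le\varepsilon$.

Let $\mathbf a_1$ be the first column of $A_1$, and fix $\varrho>1$. The mean $\Theta'=\Theta+\varrho(\mathbf a+\mathbf a_1/t)e_j^\top$ comes from $\mathcal C(r,s,k+1)$. As $t\to\infty$, both $\langle\Theta',z\rangle$ and $\|\Theta'-\Theta\|$ tend to $\varrho$. For large $t$, Cauchy–Schwarz applied to the likelihood ratio gives
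$$\mathbb P_{\Theta'}(|\langle\hat\Theta,z\rangle|>1)\le e^{2\varrho^2}\sqrt\varepsilon .$$
Letting $t\to\infty$ and then $\varepsilon\to0$ shows that the maximum risk is at least $(\varrho-1)^2$, and $\varrho$ is arbitrary.

If $s<p$, take $i\notin I$ and $x=x_i'/\|x_i'\|$. Repeat the argument with $z=x\mathbf b^\top$ and $\Theta'=\Theta+\varrho x(\mathbf b+\mathbf b_1/t)^\top$, where $\mathbf b_1$ is the first column of $B_1$. ∎

## References

1. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press; 2013.
2. Brascamp HJ, Lieb EH. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis.* 1976; 22:366–389.
3. Bunea F, She Y, Wegkamp MH. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *The Annals of Statistics.* 2012; 40:2359–2388.
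4. Candès EJ, Sing-Long CA, Trzasko JD. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing.* 2013; 61:4643–4657.
5. Chen L, Huang JZ. Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *Journal of the American Statistical Association.* 2012; 107:1533–1545.
6. Dalalyan AS. Exponential weights in multivariate regression and a low-rankness favoring prior. arXiv:1806.09405. 2018.
7. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland; 2001. p. 317–366.
8. Donoho D, Gavish M. Minimax risk of matrix denoising by singular value thresholding. *The Annals of Statistics.* 2014; 42:2413–2440.
9. Donoho D, Johnstone I, Montanari A. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory.* 2013; 59:3396–3433.
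10. Eaton ML. *Group Invariance Applications in Statistics.* Institute of Mathematical Statistics; 1989.
11. Efron B, Morris C. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika.* 1972; 59:335–347.
12. Gavish M, Donoho DL. Optimal shrinkage of singular values. *IEEE Transactions on Information Theory.* 2017; 63:2137–2152.
13. George EI. Minimax multiple shrinkage estimation. *The Annals of Statistics.* 1986; 14:188–205.
14. Goh G, Dey DK, Chen K. Bayesian sparse reduced rank multivariate regression. *Journal of Multivariate Analysis.* 2017; 157:14–28.
15. Leung G, Barron AR. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory.* 2006; 52:3396–3410.
16. Ma Z, Ma Z, Sun T. Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922. 2014.
17. Shabalin AA, Nobel AB. Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis.* 2013; 118:67–76.
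18. She Y. Selective factor extraction in high dimensions. *Biometrika.* 2017; 104:97–110.
19. Stein CM. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics.* 1981; 9:1135–1151.
20. Yang D, Ma Z, Buja A. Rate optimal denoising of simultaneously sparse and low rank matrices. arXiv:1405.0338. 2014.
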